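# How Many Iterations Does Robust Subspace Approximation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Iakovidis, Kane and Zarifis learn well-behaved Gaussian $K$-index models ($K$-MIMs) by repeatedly enlarging a subspace. They use $2K$ iterations under random label noise and $\mathrm{poly}(K/\epsilon)$ iterations under adversarial label noise. We ask how much iteration adversarial noise forces, and we answer for all Statistical Query (SQ) algorithms whose complexity is a fixed polynomial in the dimension.

Let $\zeta$ be the noise rate and $\Gamma$ the Gaussian surface area. Our main result is that restricting the learner to $r$ rounds amounts, in the worst case, to multiplying the noise rate by $(\Gamma/\zeta)^{\Theta(K/r)}$, up to factors polynomial in $K$ and logarithmic in the other parameters. The two standard applications behave very differently.

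- **Intersections of Halfspaces.** For two parallel halfspaces, the optimal $r$-round error is $\widetilde\Theta(\zeta^{r/(r+1)})$. In particular, one-shot dimension reduction cannot beat $\sqrt{\mathrm{OPT}}$, which rules out a possibility left open in that work. For every fixed number $K\ge2$ of halfspaces, error $\widetilde O(\zeta)$ takes $\Theta(\log(1/\zeta)/\log\log(1/\zeta))$ rounds.
- **Multiclass Linear Classifiers.** For every fixed number of classes, with arbitrary biases, the optimal $r$-round error is $\Theta\big(\zeta\sqrt{\log^{(r)}(1/\zeta)}\big)$, where $\log^{(r)}$ is the $r$-fold logarithm. Error $O(\zeta)$ therefore takes $\log^*(1/\zeta)\pm O(1)$ rounds.

## 1 Introduction

This paper determines the trade-off between adaptivity and noise tolerance in learning multi-index models under the Gaussian distribution. We begin with the special case that prompted the question.

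**Motivation: Intersections of Halfspaces.** The classical way to learn an intersection of $K$ halfspaces is to estimate low-degree moments once, extract a subspace, and search that subspace exhaustively [Vem10]. When an $\mathrm{OPT}$ fraction of the labels is corrupted, this one-shot method has error $\mathrm{poly}(K)\widetilde O(\mathrm{OPT}^{1/11})$ [DKS18]. The algorithm of [DIKZ25] reaches $K\widetilde O(\mathrm{OPT})+\epsilon$ by conditioning on the current subspace, estimating moments again, and repeating $\mathrm{poly}(K/\epsilon)$ times.

Its authors exhibit a specially constructed model on which one shot fails. For intersections, they note that one shot might already give error $\widetilde O(\mathrm{OPT})$ [DIKZ25, Section 1.2].

> *Is iteration necessary for robustly learning natural concept classes?*

**Broader View: Rounds for Multi-Index Models.** A $K$-MIM is a function $f(x)=g(W^\top x)$ on $\mathbb R^d$, where $W$ has $K$ orthonormal columns and the link $g$ takes values in a finite set $\mathcal Y$. With clean labels, every direction that the moments reveal is relevant, so there are at most $K$ useful iterations. An adversary can make the moments point in slightly wrong directions, and then $K$ no longer limits the number of iterations. This number is a resource, since each iteration is a pass over the data or a round of communication with its owners.

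> *What error can be achieved with $r$ rounds of adaptivity?*

### 1.1 Our Results

Throughout, $x\sim\mathcal N(0,I)$. A *labeling* is a random variable $y\in\mathcal Y$ jointly distributed with $x$. It is *$\zeta$-close* to $f$ if $\Pr[y\ne f(x)]\le\zeta$, and the error of a hypothesis $h$ is $\Pr[h(x)\neq y]$. The learner is given $\zeta\le1/2$. Running the values $\epsilon,2\epsilon,4\epsilon,\dots$ in parallel lets one take $\zeta=O(\mathrm{OPT}+\epsilon)$.

| Class | Iterations in [DIKZ25] | With $r$ rounds | Rounds necessary and sufficient |
|---|---|---|---|
| Well-behaved $K$-MIMs | $\mathrm{poly}(K\Gamma/\epsilon)$ | noise grows by $(\Gamma/\zeta)^{\Theta(K/r)}$ | $\Theta\big(\frac{K\log(\Gamma/\zeta)}{\log R}\big)$ for a loss factor $R$ |
| Intersections, fixed $K\ge2$ | $\mathrm{poly}(1/\epsilon)$ | error $\zeta^{1-\Theta(1/r)}$ | $\Theta\big(\frac{\log(1/\zeta)}{\log\log(1/\zeta)}\big)$ for error $\widetilde O(\zeta)$ |
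| Linear classifiers, fixed $K\ge2$ | $\mathrm{poly}(1/\epsilon)$ | error $\Theta\big(\zeta\sqrt{\log^{(r)}(1/\zeta)}\big)$ | $\log^*(1/\zeta)\pm O(1)$ for error $O(\zeta)$ |

*Table 1: Summary. The theorems give the parameter ranges and lower-order factors.*

A statistical query is a function $q:\mathbb R^d\times\mathcal Y\to[-1,1]$. The oracle returns $\mathbf E[q(x,y)]$ up to an additive tolerance.

**Definition 1.1 (Rounds).** An *$(r,b)$-algorithm* makes at most $2^{d^{1/4}}$ queries. It first submits $r$ batches of queries of tolerance $d^{-b}$, each batch depending on the earlier answers. It may then make adaptive queries of tolerance $d^{-1/10}$, and it outputs an arbitrary hypothesis.

The last phase makes exhaustive search in a low-dimensional subspace free. Any $r$-round algorithm whose query count and inverse tolerance are at most $d^{O(1)}$ times a function of the other parameters is an $(r,O(1))$-algorithm for large $d$.

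We say that *$(r,b)$-algorithms incur error $E$* on a class if the following holds for all sufficiently large $d$. For every such algorithm, there are a target in the class, a $\zeta$-close labeling and a valid oracle for which the error is at least $E$ with probability at least $2/3$.

#### 1.1.1 Well-behaved Multi-Index Models

Let $x^V$ be the projection of $x$ onto a subspace $V$, and put $\mathrm{dist}(f,V)=\inf_h\Pr[f(x)\ne h(x^V)]$. A labeling is *$m$-blind given $V$* if
$$\mathbf E\big[\mathbb 1(y=i)\,p(x^{V^\perp})\mid x^V\big]=0\quad\text{almost surely}$$
for every label $i$ and every mean-zero polynomial $p$ of degree at most $m$.

**Definition 1.2 (Well-Behaved MIM).** A $K$-MIM is *$(m,\xi,\tau,\Gamma)$-well-behaved* if the Gaussian surface areas of its label sets sum to at most $\Gamma$, where $\Gamma\geq1$, and its link has the following property in every ambient dimension. Whenever some labeling $\xi$-close to $f$ is $m$-blind given $V$, we have $\mathrm{dist}(f,V)\le\tau$.

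This is the qualitative form of [DIKZ25, Definition 3.2], which also requires the nonzero moments to be large. Their algorithm attains error $\tau+O(\zeta)$ when $\zeta$ is slightly below $\xi$. We determine how large the *slack* $\xi/\zeta$ must be when rounds are limited.

**Theorem 1.3 (Learning Well-Behaved MIMs in $r$ Rounds).** Let $y$ be $\zeta$-close to an $(m,\xi,\tau,\Gamma)$-well-behaved $K$-MIM. Suppose that
$$\xi/\zeta\ \ge\ C_m\big(K\log(|\mathcal Y|/\zeta)\big)^{m/2}\,(\Gamma/\zeta)^{K/(r+1)},$$
where $C_m$ depends only on $m$. Then Algorithm 1 with $r$ rounds has error $\tau+O(\zeta)$. Its running time, query count and inverse tolerance are $d^{O(m)}2^{\mathrm{poly}(rmK\Gamma|\mathcal Y|/\zeta)}$.

For fixed $m$, a slack polynomial in $K\log(|\mathcal Y|/\zeta)$ thus reduces the number of iterations to $O(K\log(\Gamma/\zeta))$. The exponent $K/(r+1)$ is optimal up to a factor of $3$.

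**Theorem 1.4 (SQ Lower Bound for Well-Behaved MIMs).** For every $b$ there is $c>0$ such that the following holds. Let $K,n\ge1$, $r=Kn-1$ and $0<\rho\le c/(Kn)$. There are a noise rate $\zeta$ and a $(2,\xi,\tau,\Gamma)$-well-behaved link on $\mathbb R^K$ with $2^K$ labels such that
$$\Gamma/\zeta=\rho^{-(2n+1)},\qquad \tau\ge\xi,\qquad \xi/\zeta\ \ge\ \frac{c\,(\Gamma/\zeta)^{K/(3(r+1))}}{K^2\log^4(\Gamma/\zeta)},$$
and $(r,b)$-algorithms incur error $2\tau$ on the MIMs with this link.

Consequently, once the slack $R$ exceeds a fixed polynomial in $K\log(\Gamma/\zeta)$, these instances need $\Theta(K\log(\Gamma/\zeta)/\log R)$ rounds.

#### 1.1.2 Applications to Well-studied Concept Classes

**Intersections of Halfspaces.** A *slab* is an intersection of two halfspaces with opposite normals.

**Theorem 1.5 (Rounds for Intersections).**

(a) For intersections of $K$ halfspaces whose normals span $k$ dimensions, Algorithm 1 with $m=2$ and $r$ rounds has error $\mathrm{poly}(K)\log^2(1/\zeta)\,\zeta^{1-k/(r+1)}$.

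(b) For every $b$ there is $c>0$ such that, for all $r\geq 1$ and $\zeta$, $(r,b)$-algorithms incur error $(c/r)\,\zeta^{1-1/(r+1)}-2\zeta$ on slabs.

For slabs $k=1$, so the exponents agree for every $r$. The case $r=1$ shows that one-shot dimension reduction has error $\Omega(\sqrt\zeta)$, whatever constant number of moments it uses. By (b), error $\widetilde O(\zeta)$ requires $\zeta^{-1/(r+1)}\le r\cdot\mathrm{polylog}(1/\zeta)$, that is, $r=\Omega(\log(1/\zeta)/\log\log(1/\zeta))$. Part (a) matches this for fixed $K$.

**Multiclass Linear Classifiers.** These are the functions $f(x)=\arg\max_{i\in[K]}(w_i\cdot x+t_i)$, with $K\geq 2$. Put $\ell_0=1/\zeta$ and $\ell_{j+1}=\max(1,\log\ell_j)$. We write $\log^{(r)}(1/\zeta)$ for $\ell_r$, and $\log^*(1/\zeta)$ for the least $r$ with $\ell_r=1$.

**Theorem 1.6 (Rounds for Multiclass Linear Classifiers).** Let $r\ge1$.

(a) Algorithm 1 with $m=2$ and $r$ rounds has error $O(K^6\zeta\sqrt{\ell_r})$.

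(b) For every $b$ there are $c,C>0$ such that, whenever $\ell_r\ge C$, $(r,b)$-algorithms incur error $c\,\zeta\sqrt{\ell_r}$, even on homogeneous halfspaces.

We do not determine the dependence on $K$ in Theorems 1.5 and 1.6. With unrestricted rounds, [DIKZ25] obtain an absolute constant factor for linear classifiers.

### 1.2 Overview of Techniques

**A Multiplicative Potential.** Our algorithm is essentially that of [DIKZ25], with a low eigenvalue threshold. Their analysis shows that some *added* direction correlates weakly with the target, which decreases a trace by $\mathrm{poly}(\epsilon)$. We use the directions that were *not added*. Along these, the moments of the labels nearly vanish, so the moments of $f$ are no larger than those of the noise. If every unexplored direction of $f$ retained a component $\rho$ outside the new subspace, then noise of about $\zeta/\rho$ could erase all the moments of $f$. Well-behavedness forbids this. Some direction therefore shrinks by the whole slack, and the determinant of a conditional covariance records the progress.

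**Flows Between Classes.** For a linear classifier, the flux of a direction through the class boundaries forms an acyclic flow on the classes. Its sources are the class first moments. First moments therefore control the dependence on every direction *linearly*. This fails for a thin slab, whose two faces nearly cancel, and that is why the two applications differ.

**SQ Lower Bounds.** We write the true direction as $\sum_j w_ju_j$, with rapidly decreasing $w_j$ and a random orthonormal frame $(u_j)$. The noise keeps $u_{j+1}$ invisible until $u_j$ is known. For a slab of width $a$, hiding a relative tilt $\rho$ costs noise $\rho a$ at each scale. For a halfspace, the noise is placed in the Gaussian tail, and the room available there shrinks with each round. For Theorem 1.4, we mask each of $K$ slabs by a rapidly oscillating function of the previous slab's direction, so that the slabs must be found in order.

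### 1.3 Prior Work

Beyond [DIKZ25], sequential recovery of directions underlies the leap exponents of [AAM23, DLB25, LM26], and [JMS24] compare adaptive and non-adaptive queries for sparse functions. In those settings the number of stages is at most the number of relevant directions. Our lower bounds give arbitrarily many stages with a single relevant direction.

Localization learns halfspaces in $O(\log(1/\epsilon))$ phases [ABL17, DKS18]. The factor $\sqrt{\log(1/\zeta)}$ in the case $r=1$ of Theorem 1.6(b) is familiar from lower bounds for convex surrogates [DKTZ20] and for robust mean estimation [DKS17]. Recent work gives much faster robust learners for linear classifiers and other MIMs [DIM26, DKM26]. We do not improve their running times.

Separations between adaptive and non-adaptive SQ learning are known for masked parities [KLNRS11] and for distribution-free halfspaces [DF19, DF20], and [DF19] raise the question of trade-offs for several rounds. We know of no earlier multi-round lower bound for agnostic learning under the Gaussian.

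Our lower bounds apply the hidden-direction method of [DKS17, DKPZ21] one round at a time, and our mask is in the spirit of [KLNRS11]. The area-weighted graph of cells in Section 2.1 also appears in semi-discrete optimal transport [KMT19] and in Gaussian isoperimetry [MN22].

### 1.4 Notation and Preliminaries

We write $\phi,\Phi$ for the Gaussian density and distribution function, $H_k$ for the normalized Hermite polynomials, and $\|\cdot\|_q$ for Gaussian $L^q$ norms, with $\|\cdot\|=\|\cdot\|_2$. Logarithms are natural. Constants $c,C$ may change between occurrences, and in Sections 3 and 5 they may depend on $m$.

**Fact 1.7.**

1. [Led94] If $f$ has surface area at most $\Gamma$ and $x'$ is an independent Gaussian, then $\Pr[f(x)\ne f(\sqrt{1-\theta^2}x+\theta x')]=O(\Gamma\theta)$.
2. [BGL14] A polynomial $P$ of degree at most $m$ satisfies $\mathrm{Var}\,P\le\mathbf E|\nabla P|^2\le m\|P\|^2$, and $\|P\|_q\le q^{m/2}\|P\|$ for $q\ge2$.
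3. [BGL14] Under a Gaussian conditioned on a convex set, a unit linear form $Z$ with mean $\mu$ has variance at most $1$, and $\Pr[|Z-\mu|>t]\le2e^{-t^2/2}$.
4. [DKPZ21, Lemma 2.3] Let $h$ be orthogonal to all polynomials of degree at most $m$, and let $U,U'$ have orthonormal columns. Then $\mathbf E[h(U^\top x)h(U'^\top x)]\le\|U^\top U'\|_{\rm op}^{m+1}\|h\|^2$.

We also use bounded duals of the Hermite polynomials. Let $\chi_0=1$. For $1\le k\le m$, let $\chi_k(t)$ be $e^{-t^2/2}$ times a polynomial of degree at most $m$, chosen so that
$$\mathbf E[\chi_kH_l]=\mathbb 1(k=l)\qquad(0\le k,l\le m).$$
These exist because the corresponding Gram matrix is positive definite.

### 1.5 Organization

Section 2 gives the algorithm and analyzes it for linear classifiers. Section 3 treats general MIMs, and Section 4 applies the result to intersections. Section 5 proves the lower bounds.

## 2 Learning Multiclass Linear Classifiers in Few Rounds

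This section proves Theorem 1.6(a). We state the algorithm for general MIMs. For linear classifiers one may take $\Gamma=K^2$.

For a $k$-dimensional subspace $V$, take a centered box in $V$ of side $O(\sqrt{\log(k/\zeta)})$ whose exterior has mass at most $\zeta/3$. Cut it into cubes of diameter $c\zeta^2/(\Gamma|\mathcal Y|)$. Let $\mathcal S(V)$ consist of these cubes and the exterior, with a single cell if $V=\{0\}$. For $S\in\mathcal S(V)$, let $P_{S,i}$ be the Hermite projection to degree at most $m$ of the function $\Pr[y=i\mid x^V\in S,\ x^{V^\perp}]$ on $V^\perp$.

> **Algorithm 1.** Set $\lambda=\zeta^2/(16K^2|\mathcal Y|)$ and $V_0=\{0\}$.
>
> 1. For $j=0,\dots,r-1$, with $V=V_j$:
>    - In one batch, obtain polynomials $\widehat P_{S,i}$ of degree at most $m$ with $\sum_{S,i}\Pr[S]\,\|\widehat P_{S,i}-P_{S,i}\|^2\le\lambda/m$.
>    - Form $M=\sum_{S,i}\Pr[S]\,\mathbf E[\nabla\widehat P_{S,i}\nabla\widehat P_{S,i}^\top]$.
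>    - Let $V_{j+1}=V^+$ be the span of $V$ and the eigenvectors of $M$ with eigenvalue at least $\lambda$.
> 2. Estimate $\Pr[x^{V_r}\in S,\ y=i]$ within $\zeta/(2|\mathcal S(V_r)|)$ for all $S$ and $i$. On each cell, predict the label with the largest estimate.

Since $\mathrm{tr}\,M\le4m$, each round adds at most $4m/\lambda$ dimensions. All cells therefore have mass at least $2^{-\mathrm{poly}(rmK\Gamma|\mathcal Y|/\zeta)}$. Clipping a normalized Hermite polynomial at height $L$ changes it by at most $1/L$ in $L^1$, so each coefficient can be estimated with one bounded query. This gives the complexity claimed in Theorem 1.3. The tolerance in Step 2 does not depend on $d$.

The next lemma removes the discretization, using the resampling device of [DIKZ25].

**Lemma 2.1 (Guarantee of One Round).** Let $f$ have surface area at most $\Gamma$, and let $y$ be $\zeta$-close to $f$. For each round there is a labeling $y^\circ$, $2\zeta$-close to $f$, with the following property. Let $P_{v,i}$ be the projection to degree at most $m$ of $\Pr[y^\circ=i\mid x^V=v,\ x^{V^\perp}]$. Then every unit vector $z\perp V^+$ satisfies
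$$\mathbf E_v\sum_i\|\partial_zP_{v,i}\|^2\le4\lambda.\tag{1}$$
Moreover, the output of Algorithm 1 has error at most $\mathrm{dist}(f,V_r)+3\zeta$.

*Proof.* Obtain $x'$ from $x$ by resampling $x^V$ within its cell. Smoothing the label indicators of $f$ with the Gaussian noise of Fact 1.7(1) makes them $1/\theta$-Lipschitz and changes them by $O(\Gamma\theta)$ in total $L^1$ norm. Hence
$$\Pr[f(x)\ne f(x')]\le O(\Gamma\theta)+\frac{c\zeta^2}{\Gamma\theta}+\frac\zeta3\le\zeta,$$
for $\theta$ a small multiple of $\zeta/\Gamma$ and $c$ small enough.

Give $(x,y^\circ)$ the law of $(x',y)$. Then $y^\circ$ is $2\zeta$-close to $f$, and $P_{v,i}=P_{S,i}$ for $v\in S$. Inequality (1) follows from $z^\top Mz\le\lambda$, the accuracy of the $\widehat P_{S,i}$, and Fact 1.7(2).

Finally, take $V=V_r$. The law of $y^\circ$ given $x^V\in S$ does not depend on the position within $S$, and it equals the law of $y$ on $S$. The best cellwise prediction of $y$ therefore has error at most $\mathrm{dist}(f,V_r)+2\zeta$. Estimation adds at most $\zeta$. ∎

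### 2.1 Structural Result for Multiclass Linear Classification

Let $f$ be a linear classifier, and discard its classes of measure zero. Let $A_{ij}$ be the Gaussian area of the common boundary of classes $i$ and $j$. Fix a unit vector $z$, and put
$$Z=z\cdot x,\qquad m_i=\mathbf E[\mathbb 1(f=i)Z],\qquad J_{ij}=A_{ij}\frac{(w_i-w_j)\cdot z}{|w_i-w_j|},\qquad D=\sum_{i<j}|J_{ij}|,$$
with $J_{ij}=0$ when $w_i=w_j$.

**Lemma 2.2 (Flow Lemma).**

1. Resampling $Z$ changes $f$ with probability at most $2D$.
2. For bounded Lipschitz $\psi$, we have $\big|\mathbf E[\mathbb 1(f=i)(Z\psi(Z)-\psi'(Z))]\big|\le\|\psi\|_\infty D$.
3. For every class $i_0$, we have $D\le K\sum_{i\ne i_0}|m_i|$.

*Proof.* On a line parallel to $z$, resampling crosses a jump of $f$ at position $t$ with probability $2\Phi(t)(1-\Phi(t))\le2\phi(t)$. Summing $\phi(t)$ over the jumps and averaging over lines gives $D$. This proves (1).

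Part (2) is the divergence theorem on the cell of class $i$, applied to the field $\psi(Z)z$ weighted by the Gaussian density. Taking $\psi=1$ gives $m_i=\sum_jJ_{ij}$.

Order the classes by decreasing $w_i\cdot z$, so that $J_{ij}\ge0$ for $i<j$. Since $J$ is antisymmetric and $\sum_im_i=0$, every $k$ satisfies
$$\sum_{i\le k<j}J_{ij}=\sum_{i\le k}m_i\le\frac12\sum_i|m_i|\le\sum_{i\ne i_0}|m_i|.$$
Every pair $i<j$ appears for some $k$, and (3) follows by summing over $k$. ∎

To use the lemma we must bound the first moments of the noise, relative to the mass outside the largest class. Second moments provide this bound.

**Proposition 2.3 (Structural Result).** Let $0<\eta\le p$. Suppose that $y$ is $\eta$-close to a $K$-class linear classifier $f$, and that $\min_i\Pr[f\ne i]\le p$. Let $Z_1,\dots,Z_k$, with $k\le K$, be orthonormal linear forms such that
$$|\mathbf E[\mathbb 1(y=i)Z_a]|\le\eta,\qquad|\mathbf E[\mathbb 1(y=i)(Z_a^2-1)]|\le\eta\qquad\text{for all }i,a.$$
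Then resampling $Z_1,\dots,Z_k$ changes $f$ with probability $O\big(K^5\eta\sqrt{\log(ep/\eta)}\big)$.

*Proof.* Let $i_0$ be the largest class. While some class $i\ne i_0$ has $\Pr[f=y=i]<\Pr[f=i]/K$, delete its affine function. A deletion changes $f$ only on that cell, and it multiplies the error by at most $1+1/(K-1)$. The final classifier thus has error at most $3\eta$ and is $4\eta$-close to the original. It suffices to prove the claim for this classifier, which we again call $f$. Its classes $i\ne i_0$ have masses $p_i\le p$.

Fix $Z=Z_a$ and a class $i\ne i_0$, and put $T=\sqrt{2\log(ep/\eta)}$. Define the events $\mathsf R=\{f=i\ne y\}$ and $\mathsf A=\{y=i\ne f\}$, each of probability at most $3\eta$. Then
$$\mathbb 1(y=i)=\mathbb 1(f=i)-\mathbb 1_{\mathsf R}+\mathbb 1_{\mathsf A}.\tag{2}$$

*Removed points.* Let $\mu=m_i/p_i$. Integrate $\mu^2\le2Z^2+2(Z-\mu)^2$ over $\{f=y=i\}$. The second-moment hypothesis and Fact 1.7(3) give
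$$p_i\mu^2/K\le2(p_i+4\eta)+2p_i.$$
Since $\Pr[\mathsf R]\le\min(p_i,3\eta)$, we get $\Pr[\mathsf R]\mu^2\le20K\eta$. Splitting at $|Z-\mu|=T$, and using Fact 1.7(3) with $pe^{-T^2/2}\le\eta$, gives $\mathbf E[\mathbb 1_{\mathsf R}(Z-\mu)^2]=O(\eta T^2)$. Hence
$$\mathbf E[\mathbb 1_{\mathsf R}Z^2]=O(\eta(K+T^2)).$$

*Added points.* Let $\psi$ clip its argument to $[-T,T]$. Then $Z\psi-\psi'\le Z^2-1+\mathbb 1(|Z|>T)$, so Lemma 2.2(2) gives
$$\mathbf E[\mathbb 1(f=i)(1-Z^2)]\le TD+\Pr[f=i,\ |Z|>T].$$
By Lemma 2.2(1), the last probability is at most $p_i\Pr[|Z|>T]+2D\le2\eta+2D$. Multiplying (2) by $Z^2-1$ and taking expectations now yields
$$\mathbf E[\mathbb 1_{\mathsf A}Z^2]=O(\eta(K+T^2)+TD).$$

*Conclusion.* Multiply (2) by $Z$ and apply Cauchy–Schwarz on $\mathsf R$ and $\mathsf A$. This gives $|m_i|=O(\eta\sqrt{K+T^2}+\sqrt{\eta TD})$. By Lemma 2.2(3),
$$D\le CK^2\big(\eta\sqrt{K+T^2}+\sqrt{\eta TD}\big),$$
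so $D=O(K^4\eta T)$. Resample the $k$ forms one at a time and apply Lemma 2.2(1). ∎

### 2.2 Proof of Theorem 1.6(a)

Consider one round, from $V$ to $V^+$. Let $z_1,\dots,z_k$ be an orthonormal basis of the projection of $\mathrm{span}(w_i)$ onto $(V^+)^\perp$, and let $Z_a=z_a\cdot x$. Since $f$ depends only on $x^{V^+}$ and the $Z_a$, the quantity $\mathrm{dist}(f,V^+)$ is at most the probability that resampling the $Z_a$ changes $f$.

Given $x^V=v$, the function $f$ is a linear classifier on $V^\perp$. Set
$$\eta(v)=\zeta+\Pr[y^\circ\ne f\mid v]+2\sum_{a,i}\|\partial_{z_a}P_{v,i}\|,\qquad p(v)=\eta(v)+\min_i\Pr[f\ne i\mid v].$$
By Gaussian integration by parts, both moments in Proposition 2.3 are at most $\|\partial_{z_a}P_{v,i}\|$ in absolute value. The proposition therefore applies for every $v$.

By (1) and Cauchy–Schwarz, $\zeta\le\mathbf E\eta\le4\zeta$. Also $\mathbf Ep=\mathbf E\eta+\mathrm{dist}(f,V)$. The function $\eta\sqrt{\log(ep/\eta)}$ is jointly concave, being the perspective of a concave function. Writing $R_j=\mathrm{dist}(f,V_j)/\zeta$, Jensen's inequality gives
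$$R_{j+1}\le B\sqrt{\log(e+R_j)},\qquad B=O(K^5).$$

Choose $B'=O(K^6)$ with $B'\ge e$ and $B\sqrt{1+\log(2B')}\le B'$. If $R_j\le B'\ell_j$, then $\log(e+R_j)\le(1+\log(2B'))\ell_{j+1}$, so $R_{j+1}\le B'\sqrt{\ell_{j+1}}$. Since $R_0\le\ell_0$, induction and Lemma 2.1 finish the proof. ∎

## 3 Learning Multi-Index Models in Few Rounds

We now prove Theorem 1.3. First we add $K$ coordinates that the learner never sees, which keeps our potential away from zero.

Let $f(x)=g(W^\top x)$ and $\delta=\zeta/\Gamma$. On $\mathbb R^{d+K}$, define
$$\widetilde W=\begin{pmatrix}\sqrt{1-\delta^2}\,W\\ \delta I_K\end{pmatrix},\qquad \tilde f(\tilde x)=g(\widetilde W^\top\tilde x).$$
The function $\tilde f$ has the same link as $f$, and $\Pr[\tilde f\ne f]=O(\zeta)$ by Fact 1.7(1). In this section, orthogonal complements are taken in $\mathbb R^{d+K}$, and $\Pi$ denotes orthogonal projection. For $V\subseteq\mathbb R^d$, let
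$$\Sigma(V)=\widetilde W^\top\Pi_{V^\perp}\widetilde W,\qquad\text{so that}\qquad\delta^2I\preceq\Sigma(V)\preceq I.$$
Put $\kappa=C_m\big(K\log(|\mathcal Y|/\zeta)\big)^{m/2}\zeta$.

### 3.1 Each Round Shrinks a Determinant

**Proposition 3.1.** If $\mathrm{dist}(\tilde f,V)>\tau$, then $\det\Sigma(V^+)<(\kappa/\xi)^2\det\Sigma(V)$.

*Proof.* Let $U$ be the column space of $\Pi_{V^\perp}\widetilde W$, which has dimension $K$. The singular value decomposition gives an orthonormal basis $u_1,\dots,u_K$ of $U$ and orthonormal vectors $z_a\perp V^+$ such that
$$\Pi_{(V^+)^\perp}u_a=\rho_az_a,\qquad0<\rho_a\le1.$$
Then $\det\Sigma(V^+)/\det\Sigma(V)=\prod_a\rho_a^2\le\rho^2$, where $\rho=\min_a\rho_a$. We construct a labeling that is $m$-blind given $V$ and $(\kappa/\rho)$-close to $\tilde f$. Definition 1.2 then forces $\kappa/\rho>\xi$, which proves the proposition.

*The moments of $\tilde f$ are small.* Condition on $x^V=v$. Let $F_i$ be the projection of $\mathbb 1(\tilde f=i)$ to degree at most $m$, let $s_i=\sqrt{\mathrm{Var}\,F_i}$, and let $N_i=P_{v,i}-F_i$. Since $\nabla F_i\in U$, we have $\partial_{z_a}F_i=\rho_a\partial_{u_a}F_i$. By Fact 1.7(2),
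$$\rho s_i\le\Big(\sum_a\|\partial_{z_a}F_i\|^2\Big)^{1/2}\le\Big(\sum_a\|\partial_{z_a}P_{v,i}\|^2\Big)^{1/2}+\sqrt m\,\|N_i\|.\tag{3}$$
The polynomial $P_{v,i}$ ignores the added coordinates, so (1) applies to each $z_a$. Summed over $i$ and averaged over $v$, the first term on the right is at most $\sqrt{4\lambda K|\mathcal Y|}\le\zeta$.

The polynomial $N_i$ is the projection of $\Pr[y^\circ=i\mid x]-\mathbb 1(\tilde f=i)$, a function bounded by $1$. Let $\eta_i$ be the $L^1$ norm of this function given $v$, so that $\mathbf E_v\sum_i\eta_i=2\Pr[y^\circ\ne\tilde f]=O(\zeta)$. With $q=2+\log(|\mathcal Y|/\zeta)$, Hölder's inequality and Fact 1.7(2) give
$$\|N_i\|\le q^{m/2}\eta_i^{1-1/q}\le e\,q^{m/2}(\eta_i+\zeta/|\mathcal Y|).$$
Substituting in (3),
$$\mathbf E_v\sum_is_i\le Cq^{m/2}\zeta/\rho.\tag{4}$$

*Small moments can be erased.* Expand $F_i-\mathbf EF_i$ in Hermite polynomials of the forms $u_a\cdot\tilde x$, replace each factor $H_k$ by $\chi_k$, and call the result $h_i$. The projection of $h_i$ to degree at most $m$ is $F_i-\mathbf EF_i$, and $\sum_ih_i=0$. There are at most $(K+1)^m$ terms, each with at most $m$ nonconstant factors, so $|h_i|\le a_i:=CK^{m/2}s_i$. Define
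$$\Pr[y'=i\mid\tilde x]=\frac{\mathbb 1(\tilde f=i)+a_i-h_i}{1+\sum_ja_j}.$$
These numbers are nonnegative and sum to $1$. Given $v$, their projections to degree at most $m$ are constant, so $y'$ is $m$-blind given $V$. By (4), $\Pr[y'\ne\tilde f]\le\mathbf E_v\sum_ja_j\le\kappa/\rho$. ∎

### 3.2 Proof of Theorem 1.3

Suppose that $\mathrm{dist}(\tilde f,V_r)>\tau$. The same then holds for $V_0,\dots,V_{r-1}$. Let $V_{r+1}$ be the subspace that one further round would produce. Applying Proposition 3.1 a total of $r+1$ times gives
$$\delta^{2K}\le\det\Sigma(V_{r+1})<(\kappa/\xi)^{2(r+1)}.$$
This contradicts the hypothesis $\xi\ge\kappa\,\delta^{-K/(r+1)}$. Hence $\mathrm{dist}(f,V_r)\le\tau+O(\zeta)$, and Lemma 2.1 completes the proof. ∎

## 4 Application to Intersections of Halfspaces

We use the following consequence of [DIKZ25, Proposition 4.2].

**Fact 4.1.** For every $\xi\le1/2$, an intersection of $K$ halfspaces is $(2,\xi,O(K\xi\log(1/\xi)),O(K))$-well-behaved.

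*Proof of Theorem 1.5(a).* We may assume $k<r+1$. The target is a $k$-MIM. Take $\xi=CK\log(2/\zeta)\,\zeta\,(CK/\zeta)^{k/(r+1)}$. If $\xi>1/2$, the claimed bound is trivial. Otherwise, combine Theorem 1.3 with Fact 4.1. ∎

## 5 Statistical Query Lower Bounds

Fix an integer $b\geq1$ and put $m=8b$. For a bounded function $g$ on $\mathbb R^n$ and $1\le j<n$, define
$$c^j_{\alpha\beta}[g]=\mathbf E\big[g\,H_\alpha(x_j)H_\beta(x_{j+1})\mid x_{<j}\big],\qquad0\le\alpha\le m,\quad1\le\beta\le m.$$
We call $g$ *chained* if all these coefficients vanish. A labeling is chained if each function $g_i=\Pr[y=i\mid x]$ is chained.

### 5.1 One Direction per Round

**Proposition 5.1.** Let $n=r+1$, and let $y$ be a chained labeling of $\mathbb R^n$ that is $\zeta$-close to $f$. Let $\mathbb R^r$ denote the span of the first $r$ coordinates. On the functions $f(U^\top x)$, where $U\in\mathbb R^{d\times n}$ has orthonormal columns, $(r,b)$-algorithms incur error $\mathrm{dist}(f,\mathbb R^r)-2\zeta$.

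*Proof.* Draw $U=(u_1,\dots,u_n)$ uniformly. Let $\mathcal D$ have label probabilities $g_i(U^\top x)$. Define $\mathcal D_j$ in the same way from $\mathbf E[g_i\mid x_{\le j}]$, so that it depends only on $u_1,\dots,u_j$.

Fix the algorithm's coins. Consider the ideal run in which batch $j$ is answered exactly according to $\mathcal D_j$, and the last phase according to $\mathcal D_r$. In this run, batch $j$ depends only on $u_{<j}$. We show that all these answers are valid for $\mathcal D$ with probability $1-o(1)$ as $d\to\infty$.

Let $h_i=g_i-\mathbf E[g_i\mid x_{\le j}]$. Given $x_{<j}$, this function is orthogonal to every Hermite monomial of degree at most $m$ in $x_{\ge j}$. This is immediate for monomials in $x_j$ alone. If the last variable of the monomial is $x_{l+1}$ with $l\ge j$, it follows from $c^l_{\alpha\beta}[g_i]=0$.

Fix $u_{<j}$ and a query $q$ from batch $j$. Put $h_U=(h_i(U^\top x))_i$. The error of the ideal answer is $\langle q,h_U\rangle$, where $\|q\|^2\le|\mathcal Y|$ and $\|h_U\|\le1$. For two independent completions $U,U'$ of the frame, concentration on the sphere gives $\|U_{\ge j}^\top U'_{\ge j}\|_{\rm op}\le d^{-1/4}$, except with probability $e^{-\Omega_n(\sqrt d)}$.

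Let $A$ be the event $\langle q,h_U\rangle>d^{-b}$, and let $p=\Pr[A]$. By Cauchy–Schwarz and Fact 1.7(4), applied conditionally on the first $j-1$ forms,
$$p^2d^{-2b}\le|\mathcal Y|\,\mathbf E\big[\mathbb 1_A(U)\mathbb 1_A(U')\langle h_U,h_{U'}\rangle\big]\le|\mathcal Y|\big(p^2d^{-(m+1)/4}+e^{-\Omega_n(\sqrt d)}\big).$$
Since $(m+1)/4>2b$, we obtain $p\le e^{-\Omega_n(\sqrt d)}$. The same holds for $-q$.

The queries of the last phase, and the output hypothesis, depend only on $u_{\le r}$. The functions $g_i-\mathbf E[g_i\mid x_{\le r}]$ have mean zero in $x_n$. The same calculation, with $m$ replaced by $0$ and $b$ by $1/10$, covers these queries. It also covers the indicator that the hypothesis errs. A union bound shows that the ideal run is valid with probability $1-o(1)$.

Under $\mathcal D_r$, the label depends on $x$ only through the first $r$ forms. Every hypothesis therefore has error at least $\mathrm{dist}(f,\mathbb R^r)-\zeta$ under $\mathcal D_r$. Passing to $\mathcal D$ loses at most $d^{-1/10}\le\zeta$. Averaging gives a fixed hard $U$. ∎

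### 5.2 Lower Bound for Intersections of Halfspaces

Let $\sigma_j=\rho^j$ for $0\le j<n$, and let $\sigma_n=0$. Define
$$w_j=\sqrt{\sigma_{j-1}^2-\sigma_j^2},\qquad s_j=\sum_{i\le j}w_ix_i.\tag{5}$$
Thus $w$ is a unit vector, and $w\cdot x$ has standard deviation $\sigma_j$ given $x_{\le j}$. Let $F=\mathbb 1(|w\cdot x|\le a)$.

**Lemma 5.2 (Hiding a Slab).** There is $A=A(m)\ge4$ such that the following holds whenever $\rho\le1/(An)$ and $0<a\le\rho^{n-1}$. There is a chained function $G=(F+N)/(1+\nu)$ with values in $[0,1]$ and
$$\mathbf E|G-F|\le An\rho a.$$
Here $\nu\ge0$ is a constant. For each fixed $x_{<n}$, the function $N$ is a combination of $\chi_0(x_n),\dots,\chi_m(x_n)$ with coefficients $O(1)$.

*Proof.* For $n=1$, take $G=F$. Otherwise, for $1\le j<n$ define the background noise
$$B_j=A\rho\,\frac a{\sigma_{j-1}}\,e^{-|s_{j-1}|/\sigma_{j-1}},\qquad\text{and put}\qquad\Psi=F+\sum_{j<n}B_j.$$
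We first show that $B_j$ dominates the coefficients $c^j_{\alpha\beta}[\Psi]$.

Write $s=s_{j-1}$ and $\sigma=\sigma_{j-1}$. Only $F$ and the $B_k$ with $k\ge j+2$ depend on $x_{j+1}$. Each of them has the form $\psi(s+\sigma'Z)$, where $\sigma/2\le\sigma'\le\sigma$ and $Z=v\cdot x_{\ge j}$ is a unit form with $|v_{j+1}|\le2\rho$. We use
$$\mathbf E[H_\alpha(x_j)H_\beta(x_{j+1})\mid Z]=\tbinom{\alpha+\beta}{\alpha}^{1/2}v_j^\alpha v_{j+1}^\beta H_{\alpha+\beta}(Z)$$
and $|H_{\alpha+\beta}(z)|\phi(z)\le Ce^{-|z|}$. Since $\beta\ge1$, the term contributes at most
$$\frac{C\rho}\sigma\int|\psi(t)|e^{-|t-s|/\sigma}dt\le\frac{C\rho}\sigma e^{-|s|/\sigma}\int|\psi(t)|e^{|t|/\sigma}dt.$$
The last integral is at most $6a$ for $F$ and at most $4A\rho a$ for each $B_k$. The total is at most $10a$, because $A\rho n\le1$. Hence $|c^j_{\alpha\beta}[\Psi]|\le(10C/A)B_j$, with $C$ independent of $A$.

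Now define the corrections
$$E_j=\sum_{\alpha,\beta}c^j_{\alpha\beta}[\Psi]\,\chi_\alpha(x_j)\chi_\beta(x_{j+1}).$$
For $A$ large, $|E_j|\le B_j$. By duality, $c^j_{\alpha\beta}[E_j]=c^j_{\alpha\beta}[\Psi]$. For $k\ne j$ we have $c^k_{\alpha\beta}[E_j]=0$. Indeed, if $k>j$ then $E_j$ ignores $x_{k+1}$, and if $k<j$ then $E_j$ integrates to zero over $x_{j+1}$.

Thus $F+N$ is chained for $N=\sum_j(B_j-E_j)$. Moreover $0\le N\le2\sum_jB_j\le\nu:=4A\rho^2\le1$, so $G$ takes values in $[0,1]$. For $j\ge2$ the density of $s_{j-1}$ is at most $1/2$, and therefore $\mathbf EB_j\le A\rho a$ for every $j$. We conclude that
$$\mathbf E|G-F|\le\nu\,\mathbf EF+\sum_j\mathbf EB_j\le An\rho a.\qquad∎$$

**Lemma 5.3.** Let $t$ be a unit linear form whose standard deviation given $x^V$ is $\sigma$, and let $a\le1$. Then $\mathrm{dist}(\mathbb 1(|t|\le a),V)\ge c_*\min(a,\sigma)$ for an absolute constant $c_*>0$.

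*Proof.* Let $t'$ be a resampling of $t$ given $x^V$. The distance is at least $\frac12\Pr[|t|\le a<t']$. Given $t$, the variable $t'$ is Gaussian with mean $(1-\sigma^2)t$ and variance at least $\sigma^2$. For $t\in[a-\min(a,\sigma),a]$, it exceeds $a$ with probability at least $\Phi(-2)$. ∎

*Proof of Theorem 1.5(b).* Take $n=r+1$, $\rho=(\zeta/(An))^{1/n}$ and $a=\rho^r$. If $\rho>1/(An)$, the claimed bound is negative for small $c$. Otherwise, the labeling with $\Pr[y=1\mid x]=G$ is chained and $\zeta$-close to $F$. By Lemma 5.3,
$$\mathrm{dist}(F,\mathbb R^r)\ge c_*\rho^r\ge c_*\zeta^{1-1/n}/(An).$$
Apply Proposition 5.1. ∎

### 5.3 Lower Bound for Well-Behaved Multi-Index Models

We prove Theorem 1.4. Keep the vector $w$ from (5), and set $a=\rho^n$.

**SQ-Hard Instances.** Define a mask $\varpi$ of period $2a$ by
$$\varpi(a\cos\theta)=\mathrm{sign}\sin((n+2)\theta),\qquad0<\theta<\pi.$$
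It has $O(n)$ jumps per period, spaced at least $\Delta=a/(n+2)^2$ apart. On $[-a,a]$, and on its translates by multiples of $2a$, it is orthogonal in Lebesgue measure to all polynomials $p$ of degree at most $n$. This is because $p(\cos\theta)\sin\theta$ has frequencies at most $n+1$.

Let $S(t)=2\cdot\mathbb 1(|t|\le a)-1$. The link maps $t\in\mathbb R^K$ to $\{\pm1\}^K$, with coordinates
$$f_1=S(t_1),\qquad f_k=\varpi(t_{k-1})S(t_k)\quad(2\le k\le K).$$
Its surface area is $O(Kn/a)$. For a large $C$ and a small $c$, set
$$\Gamma=\frac{CKn}a,\qquad\zeta=CKn\rho a,\qquad\tau=\frac{c_*a}4,\qquad\xi=\frac{ca}{Kn^2\log(1/a)}.$$
These satisfy the relations in Theorem 1.4, because $n\le\log(1/a)\le\log(\Gamma/\zeta)$ and $2n+1\le3(r+1)/K$.

**Lemma 5.4.** This link is $(2,\xi,\tau,\Gamma)$-well-behaved.

*Proof.* Let $y$ be $\xi$-close to $f$ and $2$-blind given $V$. Each coordinate $y_k$ then has the same two properties with respect to $f_k$. Write $t_k=\mu_k+\gamma_kZ_k$, where $\mu_k$ is determined by $x^V$, $\gamma_k\geq0$, and $Z_k$ is a unit form on $V^\perp$. We prove by induction that $\gamma_k\le c_0\Delta$ for a small absolute constant $c_0$, and that $\mathrm{dist}(f_k,V)=O(\xi\log(1/\xi))$.

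*The mask is nearly determined.* Suppose $0<\gamma:=\gamma_{k-1}\le c_0\Delta$. We claim that
$$\Pr[\varpi(t_{k-1})\ne\varpi(\mu_{k-1})]=O(\xi).\tag{6}$$
The case $\gamma=0$ is trivial. Let $\theta$ be $\gamma/a$ times the number of jumps per period, and let $\mathcal E$ be the event that $\mu_{k-1}$ is within $\gamma$ of a jump. By periodicity, $\Pr[\mathcal E]=\Theta(\theta)$, and the left side of (6) is $O(\theta)$.

The forms $t_{k-1}$ and $t_k$ are independent. Splitting according to whether $|Z_{k-1}|\le L$ gives
$$\Pr[\mathcal E,\ |t_k|\le a]\le O(L\theta a)+2e^{-L^2/2}\Pr[\mathcal E]\le0.01\Pr[\mathcal E],$$
for a suitable constant $L$, since $a$ is small.

Now condition on a value of $x^V$ in $\mathcal E$. Except with probability $0.01$, the function $-\varpi(t_{k-1})$ equals a fixed threshold $\pm\mathrm{sign}(Z_{k-1}-z_0)$ with $|z_0|\le1$. This threshold has correlation at least $2\phi(1)$ in absolute value with $Z_{k-1}$, whereas $y_k$ has correlation zero. By Cauchy–Schwarz they disagree with probability at least $\phi(1)^2>0.05$. Since $f_k=-\varpi(t_{k-1})$ when $|t_k|>a$, we get $\xi\ge0.03\Pr[\mathcal E]$. This proves (6).

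*The next slab is nearly determined.* By (6), the labeling $y_k\varpi(\mu_{k-1})$ is $O(\xi)$-close to $S(t_k)$, and it is $2$-blind given $V$. For $k=1$ we use $y_1$ itself. Fact 4.1 and Lemma 5.3 give
$$c_*\min(a,\gamma_k)\le\mathrm{dist}(S(t_k),V)=O(\xi\log(1/\xi)).$$
By the choice of $c$, the right side is an arbitrarily small multiple of $a/(Kn^2)$. Hence $\gamma_k\le c_0\Delta$. Together with (6), this also bounds $\mathrm{dist}(f_k,V)$. None of the constants depends on $k$, and summing over $k$ gives $\mathrm{dist}(f,V)\le\tau$. ∎

*Proof of Theorem 1.4.* We first build a noisy version of the pair $(S,\varpi)$ on one block $\mathbb R^n$, with both functions evaluated at $w\cdot x$. Take $G$ from Lemma 5.2, put $\bar S=2G-1$, and define
$$\mathcal Ph=\sum_{l=0}^m\mathbf E_{x_n}[hH_l(x_n)]\,\chi_l(x_n).$$

We claim that $|\mathcal P\varpi|+|\mathcal P(\bar S\varpi)|\le\beta:=Ca\rho$ everywhere. By the form of $G$, each coefficient is a bounded combination of integrals of $\varpi$ over unions of the periods above, against functions $Q=\chi_kH_l\phi$. In the variable $x_n$, a period has half-length $a/w_n=\rho$. Each $Q$ is entire and is $O(e^{-|z_0|})$ on the complex unit disc around a real point $z_0$. On the period centered at $z_0$, Cauchy's estimate puts $Q$ within $O(\rho^{n+1}e^{-|z_0|})$ of a polynomial of degree $n$. That polynomial integrates to zero against $\varpi$. Summing over periods proves the claim.

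Define $(y,y')\in\{\pm1\}^2$ by
$$\Pr[y=i,\ y'=i'\mid x]=\frac\beta4+\frac{1-\beta}4\Big((1+i\bar S)(1+i'\varpi)-i'\mathcal P\varpi-ii'\mathcal P(\bar S\varpi)\Big).$$
By the claim, this is a probability distribution, and $(y,y')$ is $O(n\rho a)$-close to $(S,\varpi)$. The function $\mathbf E[y\mid x]=(1-\beta)\bar S$ is chained. Both $\mathbf E[y'\mid x]$ and $\mathbf E[yy'\mid x]$ are *masked*, by which we mean orthogonal in $x_n$ to all polynomials of degree at most $m$, for every $x_{<n}$.

Take $K$ independent copies $(x^{(k)},y_k,y'_k)$, list their coordinates block by block, and let $t_k=w\cdot x^{(k)}$. The label $(y_1,\ y'_1y_2,\ \dots,\ y'_{K-1}y_K)$ is $\zeta$-close to $f$. To show that it is chained, it suffices to consider the conditional expectation of the product of a nonempty set of its coordinates. This expectation factors over the blocks. Let $k$ be the largest index in the set, and consider $c^j_{\alpha\beta}$.

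- If $x_{j+1}$ comes after block $k$, the product does not depend on it, so the coefficient vanishes.
- If $x_j$ and $x_{j+1}$ are both in block $k$, the coefficient vanishes because that block's factor is $\mathbf E[y_k\mid x]$.
- Otherwise $x_j$ comes before block $k$. The factor of block $k-1$ is masked, and its last coordinate is not conditioned on. Integrating over that coordinate gives zero.

Finally, Lemma 5.3 applied to $t_K$ gives $\mathrm{dist}(f,\mathbb R^{Kn-1})\ge c_*a=4\tau$. Since $\rho\le c/(Kn)$, we have $\zeta\le\tau$. Proposition 5.1 and Lemma 5.4 complete the proof. ∎

### 5.4 Lower Bound for Linear Classifiers

It remains to prove Theorem 1.6(b). The next lemma cancels moments of size $M$ using noise of mass only $O(M/T)$. Its sign condition expresses that noise can only flip labels.

**Lemma 5.5 (Cancellation in the Tail).** Let $T\ge1$ and $\Delta\ge CMe^{T^2/2}$. Let $|\mu_{\alpha\beta}|\le M\Delta^\alpha$ for $0\le\alpha\le m$ and $1\le\beta\le m$. There is a function $E(s,z)$, supported on $\Delta\le|s|\le2T^m\Delta$, such that $|E|\le1$, $sE\le0$, and, for Gaussian $z$,
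$$\int\mathbf E_z|E|\,ds\le CM/T,\qquad\int s^\alpha\,\mathbf E_z[E\,H_\beta(z)]\,ds=-\mu_{\alpha\beta}.$$

*Proof.* Fix bounded functions $\psi_k$ supported on $[-1,-1/2]$ with $\int\psi_k(u)u^l\,du=\mathbb 1(k=l)$ for $0\le k,l\le m$. Let $\Lambda$ be the linear functional with $\Lambda(1)=0$ and $\Lambda(H_\beta)=-\mu_{0\beta}$. The function
$$q(z)=\sum_{k=1}^m\Lambda(z^k)\,T^{-k-1}\psi_k(z/T)$$
is supported on $[-T,0]$. It satisfies $\int qH_\beta\,dz=-\mu_{0\beta}$, $|q|\le CM$ and $\int|q|\le CM/T$. With $q^\pm$ its positive and negative parts, let
$$E_1(s,z)=\frac{q^+(z)\mathbb 1_{[-2\Delta,-\Delta]}(s)-q^-(z)\mathbb 1_{[\Delta,2\Delta]}(s)}{\Delta\,\phi(z)}.$$

Let $\nu_{\alpha\beta}$ be $\mu_{\alpha\beta}$ plus the corresponding moment of $E_1$. Then $\nu_{0\beta}=0$ and $|\nu_{\alpha\beta}|\le CMT^{m-1}\Delta^\alpha$. Put $\Delta'=2T^m\Delta$ and
$$E_2(s,z)=\frac{CM}{T\Delta'}\mathbb 1_{[-\Delta',-\Delta'/2]}(s)-\sum_{\alpha,\beta\ge1}\frac{\nu_{\alpha\beta}}{\Delta'^{\,\alpha+1}}\,\psi_\alpha(s/\Delta')\chi_\beta(z).$$
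The first term dominates the sum, so $E_2\ge0$, and it contributes nothing to moments with $\beta\ge1$. Each of $E_1,E_2$ is bounded by $1/2$ and has mass $O(M/T)$. Take $E=E_1+E_2$. ∎

*Proof of Theorem 1.6(b).* Let $n=r+1$. Fix a small constant $c$, and assume that $\ell_r$ is large in terms of $c$ and $m$. Define $w$ by (5), now with
$$\sigma_0=1,\qquad\sigma_j=\zeta\ell_j^{1/4}\ \ (0<j<r),\qquad\sigma_r=c\,\zeta\sqrt{\ell_r},\qquad\sigma_n=0.$$
Put $L_j=\log\ell_j$ and $T_j=\sqrt{\ell_j}/4$. For $1\le j\le r$,
$$\sigma_j/\sigma_{j-1}\le\sqrt{\ell_j}\,e^{-\ell_j/4},\qquad L_j\zeta\le\sigma_j,\qquad L_{j-1}=\ell_j.\tag{7}$$

Let $f_j(t,x_{>j})=\mathrm{sign}(t+\sum_{i>j}w_ix_i)$. For $j=r,\dots,1$ we construct $g_j(t,x_{>j})\in[-1,1]$ such that:

1. $g_j(t,\cdot)$ is chained for every $t$;
2. $g_j(t,\cdot)=\mathrm{sign}(t)$ for $|t|>L_j\sigma_j$;
3. $\epsilon_j:=\int\mathbf E|g_j-f_j|\,dt\le\zeta$.

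The range $|t|>L_j\sigma_j$ contributes at most $\sigma_je^{-L_j^2/2}\le\zeta/\ell_j$ to $\epsilon_j$. To start, let $g_r=f_r$ for $|t|\le L_r\sigma_r$. A function of one variable is trivially chained.

*From $j$ to $j-1$.* Fix $|t|\le L_{j-1}\sigma_{j-1}$, and let $s=t+w_jx_j$. The density of $s$ is $\gamma(t)\omega(s)$, where
$$\gamma(t)=\phi(t/w_j)/w_j,\qquad\omega(s)=\exp\big((2ts-s^2)/(2w_j^2)\big).$$
Let $T=T_j$ and $\Delta=\sigma_je^{T^2}>L_j\sigma_j$. By (7), $\omega\in[1/2,2]$ on $|s|\le2T^m\Delta$.

The function $k_\beta(s)=\mathbf E[g_j(s,\cdot)H_\beta(x_{j+1})]$ vanishes for $|s|>L_j\sigma_j$. By Cauchy–Schwarz, property 3 and (7),
$$\int|k_\beta|\,ds\le\int\|f_j(s,\cdot)-\mathrm{sign}(s)\|\,ds+\sqrt{4L_j\sigma_j\epsilon_j}=O(\sigma_j).$$
Apply Lemma 5.5 with $\mu_{\alpha\beta}=\int s^\alpha k_\beta\,\omega\,ds$ and $M=O(\sigma_j)$, and define
$$g_{j-1}(t,x_{\ge j})=g_j(s,x_{>j})+E(s,x_{j+1})/\omega(s).$$

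The correction is supported where $g_j=\mathrm{sign}(s)$. It has the opposite sign and magnitude at most $2$, so $|g_{j-1}|\le1$. The coefficients $c^j_{\alpha\beta}$ vanish by the choice of $E$, since $H_\alpha(x_j)$ is a polynomial in $s$ of degree at most $m$. The later coefficients vanish by property 1, since the correction ignores $x_{>j+1}$. For the remaining values of $t$, define $g_{j-1}$ by property 2.

*The total noise.* Since $\int\gamma=1$, for $j\geq2$ we obtain
$$\epsilon_{j-1}\le\epsilon_j+C\sigma_j/T_j+\zeta/\ell_{j-1}.$$
The $\ell_j$ increase as a tower when $j$ decreases. All the contributions therefore sum to at most
$$\sum_{j=1}^r\Big(\frac{C\sigma_j}{T_j}+\frac\zeta{\ell_j}\Big)\le\zeta\Big(4Cc+(4C+1)\sum_{j=1}^r\ell_j^{-1/4}\Big)\le\zeta.$$
This maintains property 3 throughout.

In the last step, $j=1$, take $t=0$. Both $\gamma(0)$ and the density of $s$ are at most $1$, so $g=g_0(0,\cdot)$ satisfies
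$$\mathbf E|g-\mathrm{sign}(w\cdot x)|\le\epsilon_1+C\sigma_1/T_1\le\zeta.$$
The labeling with $\mathbf E[y\mid x]=g$ is thus chained and $\zeta$-close to $\mathrm{sign}(w\cdot x)$. The distance of this halfspace from $\mathbb R^r$ is $\arcsin(\sigma_r)/\pi\ge c\,\zeta\sqrt{\ell_r}/\pi$. Since $\ell_r$ is large, Proposition 5.1 gives the theorem. ∎
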